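# The statistical price of latent noise: Minimax rates for smooth conditional generators and generative mediation networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional generative adversarial networks; Latent dimension; Minimax rates; Counterfactual distributions; Mediation analysis

## Abstract

Generative mediation networks encode the random term of each structural equation by a noise vector, but the statistical cost of this encoding has been unclear. We study the model $Y=G(X,Z)$ with bounded covariates and Gaussian noise, assuming only that $G$ is bounded and Hölder smooth of order $s\ge1$. We determine the minimax rate for the conditional law of $Y$, up to logarithmic factors, for all covariate, noise and output dimensions. The loss is the Wasserstein-1 distance, or any Hölder adversarial distance, averaged over the covariates. One adversarial estimator attains all these rates, although it is not computationally efficient. For a scalar output, Wasserstein loss, $d$ covariates and $k$ noise coordinates, the regression rate $n^{-s/(2s+d)}$ is attainable up to logarithms exactly when $(2s-d)\min\{(k-s)_+,d(s-1)\}\le2s^2$. Beyond this threshold the rate is polynomially slower, because individual response surfaces can cross in many directions. Under nondegeneracy or overlap conditions, we deduce minimax rates for conditional counterfactual distributions in mediation models.

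## 1. Introduction

Causal mediation analysis compares outcomes under combinations of treatment and mediator that cannot all be observed. The generative adversarial mediation network (GAMN) of Zhang et al. [1] learns a conditional generator for each structural equation and then samples the counterfactuals. A distinctive feature of GAMN is that every scalar random term is encoded by a multi-dimensional noise vector, which interacts freely with the covariates.

This feature creates a tension. The methodology of [1] favors several noise coordinates, since they describe complex heterogeneity. Its error analysis, which follows [2], concludes that a higher noise dimension slows convergence. It is therefore natural to ask how accurately a conditional generator can be learned at all, and how many noise coordinates it may have before this accuracy deteriorates.

The difficulty is that a smooth generator need not have a smooth density. It can fold the latent space and create atoms. When the noise dimension exceeds the output dimension, many response surfaces $x\mapsto G(x,z)$ can also pass through one point in different directions. The sharp conditional results known to us either exclude this behavior or use at most one degree of smoothness in the covariates.

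This paper answers the question, up to logarithmic factors, for bounded generators of any Hölder smoothness $s\ge1$. The reciprocal of the minimax exponent is the maximum of four explicit quantities. The fourth describes a regime that requires both covariates and surplus noise coordinates. For scalar outputs and Wasserstein loss, it is the only reason why learning the whole conditional law can be polynomially harder than learning its mean.

Section 2 describes the framework and earlier results. Section 3 constructs the estimator, and Section 4 states the theorems. Section 5 evaluates the rates in an example, and Section 6 concludes. The proofs are in the Appendix.

## 2. Counterfactual framework and existing benchmark results

With a binary treatment $T$ and $P$ mediators, GAMN takes the form

$$
M^p=a_pT+f_p(X,Z_p)\quad(p=1,\dots,P),\qquad Y=b^\top\boldsymbol M+c'T+f_0(X,Z_0).\tag{1}
$$

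Counterfactuals are obtained by assigning a treatment value to each equation. Apart from its linear part, each block is an instance of

$$
Y=G(X,Z)\in\mathbb R^q,\qquad X\sim\mu\text{ on }[0,1]^d,\qquad Z\sim N(0,I_k),\qquad Z\perp X.\tag{2}
$$

Let $\|f\|_{C^s}$ be the maximum of the supremum norms of the derivatives of order less than $s$, and of the $(s-\lceil s\rceil+1)$-Hölder constants of those of order $\lceil s\rceil-1$. For a fixed $L>0$, put

$$
\mathcal G=\mathcal G(s,d,k,q)=\{G:\mathbb R^{d+k}\to\mathbb R^q:\ \|G\|_{C^s}\le L\}.
$$

We also allow $k=\infty$. Then $Z$ is a Gaussian sequence, $G$ is measurable, and we require only $\|G(\cdot,z)\|_{C^s}\le L$ for each $z$. This case covers arbitrary unobserved heterogeneity. The classes increase with $k$.

Write $Q_{G,x}$ for the law of $G(x,Z)$. For $\alpha>0$, the loss between two conditional laws is

$$
\mathcal L_\alpha(Q,Q')=\int\mathbb D_\alpha(Q_x,Q'_x)\,\mu(dx),\qquad
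\mathbb D_\alpha(Q_x,Q'_x)=\sup_{\|f\|_{C^\alpha}\le1}\int f\,d(Q_x-Q'_x).
$$

On bounded sets, $\mathbb D_1$ is equivalent to the Wasserstein distance $W_1$. Table 1 lists further notation.

**Table 1.** List of notations.

| Notation | Description |
|---|---|
| $\varphi_\delta$ | Density of $N(0,\delta^2I)$ |
| $p_{G,\delta}(x,y)$ | Smoothed conditional density $\mathbb E\,\varphi_\delta(y-G(x,Z))$ |
| $\mathcal P_\delta$ | The family $\{p_{G,\delta}:G\in\mathcal G\}$ |
| $\Vert f\Vert$ | $\sup_{x\in[0,1]^d}\int\lvert f(x,y)\rvert\,dy$ |
| $\tilde O(B)$ | At most $C(\log n)^CB$, with $C$ depending only on fixed parameters |

Consistency and upper bounds for conditional GANs appear in [2,3]. Without covariates, smooth generators were studied in [4,5]. Stéphanovitch et al. [6] found the rate $n^{-(s-1+\alpha)/(2s-2+k)}+n^{-1/2}$ for $k\le q$, $s\ge2$ and $1\le\alpha\le s$.

Tang and Yang [7,8] obtained sharp unconditional and conditional rates for smooth densities on smooth manifolds. For $k<q$, the first three terms of our rate have the same form as theirs. Tamano and Imaizumi [9] treat causal conditional generators with $k\le q$ and Wasserstein–Hölder regularity of order at most one in the covariates. Park et al. [10] likewise impose Hölder continuity on $x\mapsto Q_x$. These results do not determine the rate for the blocks of GAMN, where $k>q=1$, when $s>1$.

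## 3. Methodology

### 3.1. Key motivations

Define

$$
m=\min(k,q),\qquad \nu=\min(k,qs),\qquad j=\min\{k-\nu,\ d(s-1)\}.\tag{3}
$$

The following heuristic explains these quantities. At latent resolution $h$, the noise space has about $h^{-k}$ cells, and smoothness allows the output of each cell to move by $h^s$. The output space has only $h^{-qs}$ distinguishable positions at that resolution. So at most $\nu$ noise coordinates can be spent on position.

The remaining coordinates can be spent on the slope of the response surface. Over a covariate cell of width $h$, slopes are distinguishable when they differ by $h^{s-1}$. Thus $h^{-j}$ distinguishable surfaces can pass through each position. Each carries a signal that is hidden by all the others.

### 3.2. A multiscale adversarial estimator

We observe $n$ independent copies $(X_i,Y_i)$ of (2), with true generator $G^*$. Let $\mathcal S$ be the set of powers of 2 in $[n^{-s},1]$.

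For $\delta\in\mathcal S$, let $\epsilon_\delta$ be the smallest power of 2 in $[n^{-1/2},2]$ for which $\mathcal P_\delta$ can be partitioned into at most $\exp(n\epsilon_\delta^2)$ cells of $\|\cdot\|$-diameter at most $\epsilon_\delta$. Fix such a partition and one representative of each cell. This also partitions $\mathcal G$.

**Generators.** The finite class $\mathcal G_n$ contains one generator from each cell of the common refinement of these partitions.

**Discriminators.** The class $\mathcal D_\delta$ contains, for each pair of representatives $f,f'$ at scale $\delta$, the function

$$
D(x,y)=\int\operatorname{sign}(f-f')(x,y')\,\varphi_\delta(y'-y)\,dy'.
$$

It is bounded by 1 and is $\delta^{-1}$-Lipschitz in $y$.

**Objective.** With tolerances $t_\delta=\epsilon_\delta$, define

$$
\hat G\in\arg\min_{G\in\mathcal G_n}\max_{\delta\in\mathcal S}\max_{D\in\mathcal D_\delta}\frac{|V_n(G,D)|}{t_\delta},\qquad
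V_n(G,D)=\frac1n\sum_{i=1}^n\big\{D(X_i,Y_i)-\mathbb E_ZD(X_i,G(X_i,Z))\big\}.\tag{4}
$$

This is a multiscale version of the minimum distance method of Yatracos [12]. It uses neither $\mu$ nor $\alpha$.

## 4. Theoretical view

**A.1** Model (2) holds with $G^*\in\mathcal G(s,d,k,q)$. The parameters $s\ge1$, $d\ge0$, $q\ge1$, $1\le k\le\infty$ and $L>0$ are fixed.

With $m,\nu,j$ as in (3), let $\Gamma=\max(\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_4)$, where

$$
\Gamma_1=\frac{2s+d}{s},\qquad
\Gamma_2=\frac{2s+d+m-2}{s-1+\alpha},\qquad
\Gamma_3=\frac{d+\nu}{s\alpha},\qquad
\Gamma_4=\frac{d+\nu+2j}{s\alpha+j/2}.
$$

**Theorem 1.** *Under A.1, for every $\alpha>0$ there is a constant $C$ such that the following hold for all large $n$.*

*(i) For every covariate law $\mu$ on $[0,1]^d$, the estimator (4) satisfies*

$$
\sup_{G^*\in\mathcal G}\mathbb E\,\mathcal L_\alpha(Q_{\hat G},Q_{G^*})\le(\log n)^C\,n^{-1/\Gamma}.
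$$

*(ii) If $\mu$ is uniform, every estimator $\hat Q$ of the conditional law satisfies*

$$
\sup_{G^*\in\mathcal G}\mathbb E\,\mathcal L_\alpha(\hat Q,Q_{G^*})\ge(\log n)^{-C}\,n^{-1/\Gamma}.
$$

**Proof.** See Appendix. ◆

From now on, minimax rates are understood up to logarithmic factors and in the worst case over covariate laws.

**Corollary 1.** *Under A.1 with $q=1$, the minimax rate in averaged $W_1$ distance is*

$$
r_n(s,d,k)=n^{-\frac{s}{2s+d}}+n^{-\frac{2s+j}{2(s+d+2j)}},\qquad j=\min\{(k-s)_+,\,d(s-1)\}.\tag{5}
$$

*The second term is of strictly larger order if and only if $j(2s-d)>2s^2$.*

**Proof.** For $q=\alpha=1$, both $\Gamma_2$ and $\Gamma_3$ are smaller than $\Gamma_1$. If $k\ge s$, then $\Gamma_4=2(s+d+2j)/(2s+j)$, and cross-multiplication with $\Gamma_1$ gives the criterion. If $k<s$, then $j=0$, $\Gamma_4=\Gamma_3$, and the first term of (5) dominates. ◆

For mediation analysis, we consider a partially linear and a fully nonlinear outcome block.

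**B.1** Model (1) holds with $X\in[0,1]^d$, $f_0,\dots,f_P\in\mathcal G(s,d,k,1)$ and coefficients in $[-L,L]$. The variables $(X,T),Z_0,\dots,Z_P$ are independent, and $\mathbb E\operatorname{Cov}\{(T,\boldsymbol M)\mid X\}\succeq\lambda I$. Here $\lambda>0$ is small enough for this to be possible with uniform $X$.

**B.2** $Y(t,\boldsymbol m)=G_t(X,\boldsymbol m,Z_0)$, with $G_0,G_1\in\mathcal G(s,d+P,k,1)$ and $Z_0\perp(X,T,\boldsymbol M)$. Moreover, $(X,\boldsymbol M)\in[0,1]^{d+P}$ and $\lambda\le\Pr(T=1\mid X,\boldsymbol M)\le1-\lambda$, where $0<\lambda\le1/2$.

**Theorem 2.** *Let $s\ge1$, and measure error in $W_1$.*

*(i) Under B.1, fix $t,t_1,\dots,t_P\in\{0,1\}$ and put $\boldsymbol M^\circ=(M^1(t_1),\dots,M^P(t_P))$. The minimax rate for the law of $(\boldsymbol M^\circ,Y(t,\boldsymbol M^\circ))$ given $X$, with error averaged over $X$, is $r_n(s,d,k)$.*

*(ii) Under B.2, the minimax rate for the law of $Y(1,\boldsymbol M(0))$ given $(X,\boldsymbol M)$ and $T=0$, with error averaged over untreated subjects, is $r_n(s,d+P,k)$.*

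**Proof.** See Appendix. ◆

**Remark on the noise dimension.** For scalar blocks and Wasserstein loss, (5) has four consequences.

- Up to $2s$ noise coordinates never affect the exponent. This includes the two coordinates used in the experiments of [1].
- If $d\le1$ or $2s\le d$, no number of noise coordinates affects it.
- If $d\ge2$ and $k=\infty$, the exponent stays below $(d+2)/(4d+2)<1/2$, however large $s$ is.
- For every $k$, the exponent exceeds $1/4$ exactly when $s>d/2$.

**Remark on the contributions.** The central step is Lemma 3. It shows that, below a certain scale, integration over the noise removes the $k-q$ surplus coordinates from the metric entropy, with no rank condition on $G$. Its proof combines the polynomial localization of Yomdin's quantitative Sard theory [13] with Bernstein's dimension count for holonomic modules [14].

We also use moment matching for Gaussian mixtures [15] and a multilevel form of Maurey's sampling argument, as in [16,17]. The lower bound adapts Whitney's construction of large sets of critical values [18]. We encode slopes as well as positions, and perturb the resulting surfaces by almost orthogonal, ridgelet-like packets [19].

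## 5. An example

The education study in [1] has $d=12$ covariates. Table 2 evaluates (5) for this dimension and the illustrative value $s=20$. The entries are exact exponents, not simulation results.

**Table 2.** Minimax exponents for $d=12$, $s=20$ and $q=1$.

| Noise dimension $k$ | 1 to 48 | 100 | 248 to $\infty$ |
|---|---|---|---|
| Exponent | $5/13\approx0.385$ | $5/16\approx0.313$ | $67/244\approx0.275$ |

The conditional mean can be estimated with exponent $5/13$ in every column [20].

## 6. Conclusion

For bounded Hölder generators with $s\ge1$, the statistical cost of latent noise is given by an explicit formula. In a scalar mediation block under Wasserstein loss, noise coordinates are free up to a threshold. Beyond it they cost a power of $n$, and the cost stops growing at $k=s+d(s-1)$.

Three limitations remain. First, the logarithmic factors are not sharp. Second, the estimator uses the model parameters and searches over very large finite classes, so nothing is claimed about gradient training. Third, the targets are conditional distributions. Population average effects may admit faster rates.

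## Appendix

### A.1. Conventions

Throughout, $n$ is large, $\delta\in[n^{-s},1]$ and $\epsilon\in[n^{-1/2},1]$. A family has *cost $B$ at accuracy $\epsilon$* if it can be partitioned into $\exp\{\tilde O(B)\}$ sets of diameter $\tilde O(\epsilon)$. Costs and accuracies add under sums of families. An error is *negligible* if it is $O(n^{-C_0})$, where the constant $C_0$ can be taken as large as needed. We use three standard facts.

**(F1)** $\|\varphi_\delta(\cdot-u)-\varphi_\delta(\cdot-v)\|_1\le|u-v|/\delta$ and $|\varphi_\delta(u+iv)|=\varphi_\delta(u)e^{|v|^2/(2\delta^2)}$.

**(F2)** Suppose a function is holomorphic and bounded by $n^C$ on the complex $t$-neighborhood of $[-1,1]^N$, where $n^{-C}\le t\le1$. Then a polynomial of degree $\tilde O(1/t)$ approximates it on the cube with negligible uniform error. Indeed, its Chebyshev coefficient of index $\beta$ is at most $2^Nn^C(1+ct)^{-|\beta|}$.

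**(F3)** A bounded family within negligible distance of a $D$-dimensional subspace has cost $D$ at negligible accuracy. This is the volume bound.

Let $K$ have Fourier transform $1-(1-e^{-|\xi|^2})^{N_0}$, with an integer $N_0>\max(s,\alpha)$, and let $K_h$ be its dilation to bandwidth $h$. It is a finite linear combination of Gaussian densities, and it reproduces polynomials of degree less than $2N_0$.

Put $G_h=G*K_h$, with convolution in $x$ only if $k=\infty$. Then $\|G-G_h\|_\infty\le Ch^s$. In the convolved variables, $G_h$ is $C$-Lipschitz, entire, and bounded by $C$ when the imaginary part is at most $h$. Hence, for $h\ge n^{-C}$,

$$
\text{the sections }G_h(\cdot,z)\text{ have cost }h^{-d}\text{ at negligible uniform accuracy.}\tag{6}
$$

For finite $k$, discarding $\{|z|_\infty>\lceil\log n\rceil\}$ causes a negligible error. We do so in Lemmas 1 and 3.

### A.2. Entropy bounds

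**Lemma 1.** *$\mathcal P_\delta$ has cost $\delta^{-m}h^{-d}$ at accuracy $\epsilon$, where $h=\min\{\delta,(\epsilon\delta)^{1/s}\}$.*

**Proof.** Divide $[0,1]^d$ into $O(h^{-d})$ cubes of side at most $h$. On the cube with center $x_0$, replace $G(\cdot,z)$ by its Taylor polynomial. By (F1), the error is at most $Ch^s/\delta\le C\epsilon$.

For $x=x_0+ht$, write this polynomial as $\delta\{l(z)+\pi_{\theta(z)}(t)\}$, where $l(z)=\lfloor G(x_0,z)/\delta\rfloor\in\mathbb Z^q$. Since $h\le\delta$, the coefficients $\theta(z)$ of the polynomial $\pi_{\theta(z)}$ are bounded by a constant $C_1$. The vector $l(z)$ takes $\tilde O(\delta^{-m})$ values, because $G$ is bounded and, for finite $k$, Lipschitz in $z$.

The map $\theta\mapsto\varphi_1(\cdot-\pi_\theta(t))$ is entire with values in $L^1$. By (F1), it is bounded on the polydisc of radius $2C_1$, uniformly in $|t|_\infty\le1$. By Cauchy's estimates, its Taylor polynomial of degree $O(\log n)$ has negligible error for $|\theta|_\infty\le C_1$.

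On this cube, $p_{G,\delta}$ is therefore determined within $O(\epsilon)$ by the moments

$$
\mathbb E\big[(\theta(Z)/C_1)^\beta\,1\{l(Z)=l\}\big],\qquad|\beta|=O(\log n).
$$

Listing the values of $l$ that occur, together with these moments to negligible accuracy, takes $\tilde O(\delta^{-m})$ bits. ◆

**Lemma 2.** *Let $\Pi:\mathbb R^{d+k}\to\mathbb R^q$ be a polynomial map of degree at most $g$, where $g\ge1$. For a polynomial $A(x,z,c)$ and $x\in[-1,1]^d$, put*

$$
I_A(x,y)=\int_{[-1,1]^k}A(x,z,y-\Pi(x,z))\,1\{|y-\Pi(x,z)|_\infty\le1\}\,dz.
$$

*As $A$ ranges over polynomials of degree at most $D$ in each variable, with $D\ge1$, the $I_A$ span a space of dimension at most $CD^{d+q}$. The constant depends only on $g,d,k,q$.*

**Proof.** The map $x\mapsto I_A(x,\cdot)$ is continuous into $L^1$. It therefore suffices to count dimensions in the space of distributions.

Let $E_D$ be the span of $t^i1_{[-1,1]}(t)$ and the $i$th derivatives of the point masses at $\pm1$, for $0\le i\le D$. Both differentiation and multiplication by $t$ map $E_D$ into $E_{D+1}$. With $N=d+k+q$, define

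$$
F_D^{(0)}=\{u(x,z,y-\Pi(x,z)):u\in E_{gD}^{\otimes N}\}.
$$

The substitution is a diffeomorphism. So these are increasing spaces of compactly supported distributions, of dimension at most $CD^N$. Differentiation in $z_i$ acts on $u$ as $\partial_{z_i}-\sum_a(\partial_{z_i}\Pi_a)\partial_{c_a}$. Hence it maps $F_D^{(0)}$ into $F_{D+1}^{(0)}$.

Let $F_D^{(i)}$ be the image of $F_D^{(0)}$ under integration over $z_1,\dots,z_i$. Then $\partial_{z_{i+1}}$ maps $F_D^{(i)}$ into $F_{D+1}^{(i)}$. It is injective on compactly supported distributions, and its image integrates to zero in $z_{i+1}$. Therefore

$$
\dim F_{D+1}^{(i+1)}\le\dim F_{D+1}^{(i)}-\dim F_D^{(i)}.
$$

Summing from $D$ to $2D-1$ gives $D\dim F_D^{(i+1)}\le\dim F_{2D}^{(i)}$. After $k$ steps,

$$
\dim F_D^{(k)}\le D^{-k}\dim F_{2^kD}^{(0)}\le CD^{d+q}.
$$

Each $I_A$, extended by zero in $x$, belongs to $F_D^{(k)}$. ◆

**Lemma 3.** *Let $s>1$, $k<\infty$, $\delta=\ell^s\tau$ and $h=\ell\tau$, with $\ell,\tau\in(0,1]$. Then $\{p_{G_h,\delta}:G\in\mathcal G\}$ has cost $\ell^{-(d+k)}\tau^{-(d+m)}$ at negligible accuracy.*

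**Proof.** If $k\le q$, apply (F2) and (F3) to $G_h$ itself. This gives cost $h^{-(d+k)}$, as required.

Let $k>q$. Divide the truncated domain of $w=(x,z)$ into $\tilde O(\ell^{-(d+k)})$ cubes of side $1/\lceil1/\ell\rceil$. It suffices to show that the contribution of one cube has cost $\tau^{-(d+q)}$ at negligible accuracy.

Let $w_0$ be its center. Let $\Pi$ be the Taylor polynomial of $G$ at $w_0$, with coefficients rounded to multiples of $\ell^s$. There are at most $n^C$ choices of $\Pi$, so we may fix one. The remainder $R=G-\Pi$ satisfies, for all real $w$,

$$
|R(w)|\le C(\ell+|w-w_0|)^s,\qquad|\nabla R(w)|\le C(\ell+|w-w_0|)^{s-1}.
$$

Put $R_h=G_h-\Pi=R*K_h$. Since $K$ has Gaussian decay and $h\le\ell$, we have $|R_h|\le C\ell^s$ and $|\nabla R_h|\le C\ell^{s-1}$ whenever $|\operatorname{Re}w-w_0|_\infty\le2\ell$ and $|\operatorname{Im}w|\le h$. On that region,

$$
|\operatorname{Im}R_h|\le C\ell^{s-1}h=C\delta.\tag{7}
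$$

The contribution of the cube is

$$
\int A_0(x,z,y-\Pi(x,z))\,dz,\qquad A_0(x,z,c)=\varphi_1(z)\,\varphi_\delta(c-R_h(x,z)).
$$

Restricting to $|c|_\infty\le\ell^s\log n$ changes it negligibly. Rescale the resulting box of $(x,z,c)$ to $[-1,1]^{d+k+q}$. By (7) and (F1), $A_0$ is holomorphic and bounded by $C\delta^{-q}$ on a neighborhood of radius comparable to $\tau/\log n$.

By (F2), we may replace $A_0$ by a polynomial of degree $\tilde O(1/\tau)$. Lemma 2 is uniform in the coefficients of $\Pi$, so it applies after the rescaling. The contribution, which has norm at most 1, thus lies within negligible distance of a space of dimension $\tilde O(\tau^{-(d+q)})$ that depends on $G$ only through $\Pi$. Apply (F3). ◆

**Lemma 4.** *Let $B(h)=\delta^{-q}(\epsilon\delta)^{-2}h^{2s-d}$ and $h_1=(\epsilon\delta)^{1/s}\le h_0\le1$. The family $\{p_{G,\delta}-p_{G_{h_0},\delta}\}$ has cost $B(h_0)+B(h_1)$ at accuracy $\epsilon$. If $h_0=\delta^{1/s}$, so does $\mathcal P_\delta$.*

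**Proof.** Telescope over the $O(\log n)$ values $h=2^{-i}h_0\ge h_1$. The final remainder is $O(\epsilon)$ by (F1). The term at level $h$ is $\mathbb E\,\xi_Z(x)$, where

$$
\xi_z(x)=\varphi_\delta(\cdot-G_{h/2}(x,z))-\varphi_\delta(\cdot-G_h(x,z)).
$$

The norm of the Hilbert space $L^2((1+|y|)^{2q}dy)$ dominates a constant multiple of the $L^1$ norm. In this space, $\xi_z(x)$ has norm at most $H=C\delta^{-q/2}h^s/\delta$.

Draw $N_h=\lceil\delta^{-q}h^{2s}/(\epsilon\delta)^2\rceil$ independent copies of $Z$. For fixed $x$, the error of the sample mean of $\xi_Z(x)$ has expected norm at most $H/\sqrt{N_h}\le C\epsilon$. By McDiarmid's inequality, it exceeds $C\epsilon(1+t)$ with probability at most $e^{-t^2/2}$.

Moreover, $x\mapsto\xi_z(x)$ is $C/\delta$-Lipschitz in $L^1$. A union bound over a grid of polynomial size shows that some sample has error $O(\epsilon\sqrt{\log n})$ for all $x$. By (6), describing its $2N_h$ sections costs $N_hh^{-d}\le2B(h)$. Since $B$ is monotone in $h$, summation proves the first claim.

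For the second, apply the same argument to $\varphi_\delta(\cdot-G_{h_0}(x,z))$. It obeys the same norm bound because $h_0^s=\delta$. ◆

**Proposition 1.** *$\mathcal P_\delta$ has cost $\epsilon^2(\epsilon\delta^\alpha)^{-\Gamma}$ at accuracy $\epsilon$.*

**Proof.** For $t\in(0,1]$, consider the triples

$$
\begin{aligned}
v_1(t)&=(1,\ t^s,\ t^{-(2s+d)}),&v_2(t)&=(t,\ t^{s-1},\ t^{-(2s+d+m-2)}),\\
v_3(t)&=(t^s,\ 1,\ t^{-(d+\nu)}),&v_4(t)&=(t^s,\ t^{j/2},\ t^{-(d+\nu+2j)}).
\end{aligned}
$$

If $(\delta,\epsilon,N)=v_i(t)$, then $N=(\epsilon\delta^\alpha)^{-\Gamma_i}\le(\epsilon\delta^\alpha)^{-\Gamma}$. This inequality is preserved by coordinatewise products. It therefore suffices to find a cost consisting of terms $B$ for which $(\delta,\epsilon,B/\epsilon^2)$ is such a product. When $\nu=qs$, the term $B(h_1)$ of Lemma 4 corresponds to $v_1(\epsilon^{1/s})v_3(\delta^{1/s})$.

*Case 1: $\epsilon\le\delta^{s-1}$.* Write $\epsilon=\delta^{s-1}t^s$. Lemma 1 gives cost $\delta^{-m}(\delta t)^{-d}$, which corresponds to $v_1(t)v_2(\delta)$. This case covers $s=1$.

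*Case 2: $\delta^{s-1}<\epsilon\le\delta^{j/(2s)}$.* By continuity in $\ell\in[\delta^{1/s},1]$, there are $\ell,\tau\in(0,1]$ with

$$
\delta=\ell^s\tau,\qquad\epsilon=\ell^{j/2}\tau^{s-1}.
$$

The cost $B_*=\ell^{-(d+\nu+j)}\tau^{-(d+m)}$ corresponds to $v_2(\tau)v_4(\ell)$. There are three possibilities.

- If $k\le qs$, then $\nu=k$, $j=0$ and $(\ell\tau)^s=\epsilon\delta$. Lemma 3 and (F1) give cost $B_*$.
- If $k>qs$ and $j=d(s-1)$, Lemma 1 gives cost $\delta^{-(d+q)}=B_*$.
- Otherwise $k=qs+j$. Apply Lemmas 3 and 4 with $h=h_0=\ell\tau$. Since $B(h_0)=B_*$, the cost is $B_*+B(h_1)$.

*Case 3: $\epsilon>\delta^{j/(2s)}$.* Here $j>0$, so $\nu=qs$. Write $\epsilon=\ell^{j/2}$ and $\delta=(\ell t)^s$, with $\ell,t\le1$. Lemma 4 gives cost $\epsilon^{-2}\delta^{-q-d/s}+B(h_1)$. The first term corresponds to $v_3(t)v_4(\ell)$. ◆

### A.3. Proof of Theorem 1(i)

Put $r=n^{-1/\Gamma}\ge n^{-1/2}$. Proposition 1, with $\epsilon=r\delta^{-\alpha}$, gives

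$$
\epsilon_\delta=\tilde O(r\delta^{-\alpha}).\tag{8}
$$

If $r\delta^{-\alpha}>1$, (8) holds trivially.

We analyze (4) for any tolerances $t_\delta\ge\epsilon_\delta$. For the discriminator associated with $f,f'$, the mean of $V_n$ is

$$
V(G,D)=\iint\operatorname{sign}(f-f')\,(p_{G^*,\delta}-p_{G,\delta})\,dy\,d\mu.
$$

Both $V_n$ and $V$ change by at most $\epsilon_\delta$ when $G$ varies within a cell at scale $\delta$. There are at most $\exp(3n\epsilon_\delta^2)$ pairs consisting of a cell and a discriminator. Hoeffding's inequality gives $\mathbb E\max_{G,D}|V_n-V|\le C\epsilon_\delta$ at each scale. Hence

$$
\Delta=\max_{\delta,G,D}|V_n-V|/t_\delta\quad\text{satisfies}\quad\mathbb E\Delta\le C\log n.
$$

Some member of $\mathcal G_n$ shares all its cells with $G^*$. By minimality, $|V(\hat G,D)|\le(1+2\Delta)t_\delta$ for all $D\in\mathcal D_\delta$. Taking $f,f'$ to represent the cells of $G^*$ and $\hat G$, we obtain

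$$
\iint|p_{G^*,\delta}-p_{\hat G,\delta}|\,dy\,d\mu\le(5+2\Delta)t_\delta.\tag{9}
$$

By Fourier transformation, $K=\kappa'*\varphi_1$ and $K-K_2=\kappa*\varphi_1$ for Schwartz functions $\kappa',\kappa$. The moments of $\kappa$ of order less than $2N_0$ vanish. If $\|f\|_{C^\alpha}\le1$, then $\|f*\kappa_\delta\|_\infty$ and $\|f-f*K_\delta\|_\infty$ are both $O(\delta^\alpha)$. Telescoping $f*K_\delta$ over $\mathcal S$ yields, for any two laws,

$$
\mathbb D_\alpha(Q,Q')\le Cn^{-s\alpha}+C\sum_{\delta\in\mathcal S}\delta^\alpha\|(Q-Q')*\varphi_\delta\|_1.\tag{10}
$$

Finally, $n^{-s\alpha}\le r$ because $\Gamma\ge\Gamma_3\ge1/(s\alpha)$. Combining (8)–(10) proves the claim. ◆

### A.4. Proof of Theorem 1(ii)

**Reductions.** If $q>k$, use only the first $k$ output coordinates. This leaves $m,\nu,j$ unchanged, so we assume $q\le k$.

We construct generators of $U=2\Phi(Z)$, where the normal distribution function $\Phi$ acts coordinatewise. Thus $U$ is uniform on $[0,2]^k$. It suffices that the generators have $C^s$ norm $\tilde O(1)$. Indeed, multiplying them by $\varsigma=(\log n)^{-C}$ then places them in $\mathcal G$, preserves divergences, and multiplies $\mathbb D_\alpha$ by at least $\varsigma^\alpha$. The case $k=\infty$ follows from any finite $k\ge qs+d(s-1)$.

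**Packets.** Fix an integer $N>(d+q)/2$ and smooth functions $\phi,\zeta$ supported in $(-1/4,1/4)^d$ and $(-1/4,1/4)^q$. Normalize them so that

$$
F(t,v)=\phi(t)\,\partial_1^N\zeta(v)
$$

has $L^2$ norm 1. For a small constant $c_0$ and $|e|\le c_0$, the map $v\mapsto v+e\,\phi(t)\partial_1^{N-1}\zeta(v)\mathbf e_1$ is a diffeomorphism with Jacobian $1+eF$. Here $\mathbf e_i$ is the $i$th coordinate vector.

Write the inverse as $v\mapsto v+S_e(t,v)$. It sends Lebesgue measure to the density $1+eF(t,\cdot)$. The function $S_e(t,v)$ is smooth in $(e,t,v)$, vanishes at $e=0$, and is supported in $(-1/4,1/4)^{d+q}$.

For a finite index set $\mathcal A$, define

$$
\psi_a(x,y)=F\Big(\frac{x-x_a}{h},\frac{y-\lambda_a(x)}{\delta}\Big),\qquad\lambda_a(x)=y_a+\mathbf e_1\,b_a^\top(x-x_a).
$$

The $x_a$ are centers of cells of the $h$-grid of $[0,1]^d$, and the $y_a,b_a$ are bounded.

**Lemma 5.** *Let $h,\delta\in[n^{-C},1]$ and $64\le|\mathcal A|\le n^C$. Suppose conditional laws indexed by $\omega\in\{0,1\}^{\mathcal A}$ satisfy the following.*

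*(a) $Q_{\omega,x}=Q_{0,x}+\theta\sum_a\omega_a\psi_a(x,y)\,dy$, and $Q_{0,x}\ge\pi_0\,dy$ on the supports of the $\psi_a(x,\cdot)$.*

*(b) Every $(x,y)$ lies in at most $J$ of the supports.*

*(c) The Gram matrix of the $\psi_a$, divided by $h^d\delta^q$, has eigenvalues in $[1/2,3/2]$.*

*If $n\theta^2h^d\delta^q\le\pi_0/96$, the minimax risk over this family is at least $c\,\theta|\mathcal A|h^d\delta^{q+\alpha}(J\log n)^{-1/2}$.*

**Proof.** Take $\omega$ uniformly at random. At a fixed point, a $y$-derivative of order $i$ of $\sum_a(\omega_a-\frac12)\psi_a$ is a sum of at most $J$ independent centered terms bounded by $C\delta^{-i}$. Apply Hoeffding's inequality on a grid of polynomial size, for $i\le\lceil\alpha\rceil$, and interpolate. At least half of all $\omega$ then satisfy

$$
\sup_x\Big\|\sum_a(\omega_a-\tfrac12)\psi_a(x,\cdot)\Big\|_{C^\alpha}\le C\delta^{-\alpha}\sqrt{J\log n}.
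$$

A Hamming ball of radius $|\mathcal A|/4$ contains at most a fraction $e^{-|\mathcal A|/8}$ of all vectors. We can therefore select at least $e^{|\mathcal A|/16}$ such $\omega$ at mutual distance at least $|\mathcal A|/4$.

For two of them, use $\sum_a(\omega_a-\omega'_a)\psi_a(x,\cdot)$ as a test function. By (c), their $\mathcal L_\alpha$ distance is at least a constant multiple of the asserted bound.

By (a), (c) and the $\chi^2$ bound on Kullback–Leibler divergence, the $n$-sample divergence of each hypothesis from $Q_0$ is at most

$$
\tfrac32\,n\theta^2|\mathcal A|h^d\delta^q/\pi_0\le|\mathcal A|/64.
$$

Fano's inequality completes the proof. ◆

**The exponents $\Gamma_1$ and $\Gamma_2$.** Take dyadic $h\le\delta\le1/64$. Let $(x_a,y_a)$ run over all pairs of cell centers of the $h$-grid of $[0,1]^d$ and the $\delta$-grid of $[0,1]^q$, with $b_a=0$. Put $e=c_0h^s/\delta$ and

$$
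g_\omega(x,u)=u_{1:q}+\delta\sum_a\omega_aS_e\Big(\frac{x-x_a}{h},\frac{u_{1:q}-y_a}{\delta}\Big).
$$

These generators have bounded $C^s$ norm for $u\in[0,2]^k$, and the packets have disjoint supports. Lemma 5 applies with $\theta=2^{-q}e$, $\pi_0=2^{-q}$ and $J=1$. It gives risk at least $ch^s\delta^{\alpha-1}/\sqrt{\log n}$ whenever $nh^{2s+d}\delta^{q-2}\le c$. The choice $\delta=1/64$ gives $\Gamma_1$, and $\delta=h$ gives $\Gamma_2$.

**The exponents $\Gamma_3$ and $\Gamma_4$.** Let $j'\in\{0,j\}$, $h=2^{-I}$ and $\delta=h^s$, with $I$ of order $\log n$.

*Step 1: encoding positions and slopes.* A point $u\in[0,1)^k$ has $k$ binary digits at each level. Select distinct digits $\xi_l$, for $1\le l\le\nu I$, and $\eta_l$, for $1\le l\le j'I$. We require that $\xi_l$ has level at most $\lceil l/\nu\rceil$, and that $\eta_l$ has level at most $i_l=\lceil l/j'\rceil$. A greedy choice works, since at most $(\nu+j')i\le ki$ digits are required by level $i$.

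Let $[l]_q\in\{1,\dots,q\}$ be the residue of $l$ modulo $q$, and define $[l]_d$ similarly. For a large constant $B_0$, put

$$
\Lambda(x,u)=\sum_l\xi_l\,2^{-ls/\nu}\mathbf e_{[l]_q}
+B_0\mathbf e_1\sum_l\eta_l\,2^{-l(s-1)/j'}\,2^{-i_l}\operatorname{frac}(2^{i_l}x_{[l]_d}).
$$

The second sum is empty if $j'=0$. On each dyadic cube of side $h$ in $[0,1]^{d+k}$, with latent center $\bar u$, set

$$
g^\circ(x,u)=\Lambda(x,u)+\delta\,(u-\bar u)_{1:q}/h.
$$

Grouping terms by their level bounds gives $g^\circ=\sum_{i\le I}g^{(i)}$. Each $g^{(i)}$ is affine on dyadic cubes of side $2^{-i}$, with size $O(2^{-is})$ and gradient $O(2^{-i(s-1)})$.

*Step 2: smoothing.* Put $\sigma=1/\{40(d+k)I\}$. Let $\chi$ be a smooth $\mathbb Z^{d+k}$-periodic cutoff that vanishes near the integer coordinate hyperplanes and equals 1 at distance at least $\sigma$ from them. We can take its derivatives of order $i$ to be $O(\sigma^{-i})$. Then $\sum_ig^{(i)}\chi(2^i\,\cdot)$, extended by zero, has $C^s$ norm $O(I^{s+1})$.

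Define $g_0$ by adding a fixed smooth function of $u$ supported in $[1,2]^k$. Choose it to be affine on a subcube, with image containing a fixed box that contains the range of $g^\circ$. Then $Q_{0,x}\ge c\,dy$ on that range.

Call an $h$-cube *good* if all cutoffs equal 1 on its concentric cube of side $h/2$. If the cutoff at level $i$ fails there, then $h\le4\sigma2^{-i}$. The whole cube then lies within $5\sigma2^{-i}$ of a grid hyperplane of level $i$. So at most a fraction $10\sigma(d+k)I=1/4$ of the cubes are not good.

*Step 3: perturbations.* An index $a$ consists of a covariate cell and values of the strings $\xi,\eta$. It determines an affine function $\lambda_a=\Lambda$ on that cell. Each index corresponds to the same number $n_0$ of cubes.

Let $\mathcal A$ contain the indices for which at least half of these cubes are good. At least half of all indices qualify, so $|\mathcal A|\asymp h^{-(d+\nu+j')}$. For each $a\in\mathcal A$, select exactly $\lceil n_0/2\rceil$ good cubes.

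Let $0\le\rho\le1$ be a nonzero smooth function supported in $(-1/4,1/4)^{k-q}$, with $\rho=1$ if $k=q$. On each selected cube, write $(u-\bar u)/h=(v,w)$ with $v\in\mathbb R^q$, and add to $g_0$ the function

$$
\omega_a\,\delta\,S_{c_0\rho(w)}\big((x-x_a)/h,\,v\big).
$$

These additions have disjoint supports and bounded total $C^s$ norm, since $\delta=h^s$. Condition (a) holds with $\theta\asymp h^{\nu+j'}\delta^{-q}$. We may take $\pi_0=c\theta$, using the selected cubes themselves, or $\pi_0=c$, using Step 2.

*Step 4: almost orthogonality.* If a finite sequence of positive weights decreases by a factor of at least 2 at each step, its subset sums are separated by at least its smallest weight.

Since $\nu\le qs$, this applies to the position weights in each output coordinate. For a fixed covariate cell and fixed $\eta$, distinct $\xi$ thus give positions at least $\delta$ apart in the supremum norm. Their packets have disjoint supports, so (b) holds with $J=h^{-j'}$. If $j'=0$, (c) is immediate.

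Let $j'>0$. Since $j'\le d(s-1)$, the same observation shows that distinct $\eta$ give slopes at least $B_0h^{s-1}=B_0\delta/h$ apart. For indices $a,a'$ in one covariate cell with different slopes, put $\beta=h(b_a-b_{a'})/\delta$ and $\gamma=(y_a-y_{a'})/\delta$. Then

$$
\frac{\langle\psi_a,\psi_{a'}\rangle}{h^d\delta^q}
=(-1)^N\int\phi(t)^2\,(\partial_1^{2N}\Xi)(\gamma+\mathbf e_1\beta^\top t)\,dt,\qquad
\Xi(\gamma)=\int\zeta(v)\zeta(v+\gamma)\,dv.
$$

Integrating by parts $2N$ times, in the coordinate where $\beta$ is largest, bounds this by $C|\beta|^{-2N}$. The integral vanishes unless $|\gamma|\le C|\beta|$, which leaves at most $C|\beta|^q$ positions for each slope.

For fixed $a$, the vectors $\beta$ together with 0 are $B_0$-separated. Since $2N-q>d$, each off-diagonal absolute row sum is at most

$$
C\sum_\beta|\beta|^{q-2N}\le CB_0^{q-2N}.
$$

This is at most $1/2$ for large $B_0$. Gershgorin's theorem gives (c).

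*Step 5: conclusion.* Lemma 5 gives risk at least $c\,h^{s\alpha+j'/2}/\sqrt{\log n}$.

- For $j'=0$, take $\pi_0=c\theta$. The sample size condition becomes $nh^{d+\nu}\le c$, which gives $\Gamma_3$.
- For $j'=j>0$, we have $\nu=qs$ and $\theta\asymp h^j$. With $\pi_0=c$, the condition becomes $nh^{d+\nu+2j}\le c$, which gives $\Gamma_4$.

If $j=0$, then $\Gamma_4=\Gamma_3$. This proves Theorem 1(ii). ◆

### A.5. Proof of Theorem 2

(i) Put $r=r_n(s,d,k)$. The regression of $Y$ on $(X,T,\boldsymbol M)$ is $b^\top\boldsymbol M+c'T+g(X)$, with $\|g\|_{C^s}\le L$, and all variables are bounded. Use least squares over a uniform net of this class with radius $n^{-s/(2s+d)}$. Its expected squared prediction error is at most a constant times the squared radius plus the log-cardinality of the net divided by $n$ [20]. This is $\tilde O(n^{-2s/(2s+d)})$.

Centering given $X$ and using B.1 shows that the squared prediction error is at least $\lambda$ times the squared error in $(b,c')$. The same argument applies to each $a_p$. All coefficients are therefore estimated with expected error $\tilde O(r)$.

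Subtract the estimated linear part in each block. Apply (4) to the residuals, with $t_\delta=\max(\epsilon_\delta,r/\delta)$. The functions $D/t_\delta$ are $r^{-1}$-Lipschitz in $y$. Using estimated residuals thus increases $\Delta$ by at most $C/r$ times the coefficient error, so $\mathbb E\Delta=\tilde O(1)$.

By (8)–(10), the conditional law of each $f_p(X,Z_p)$ is estimated with risk $\tilde O(r)$. Couple each block optimally with its estimate, independently across blocks, and substitute into (1). This proves the upper bound.

For the lower bound, fix an admissible law of $(X,T,\boldsymbol M)$ with uniform $X$, and set $b=0$ and $c'=0$. Then $(T,\boldsymbol M)$ carries no information about $f_0$, and the last marginal of the target is $Q_{f_0}$. Theorem 1(ii) applies.

(ii) The target is $Q_{G_1}$, with covariates $(X,\boldsymbol M)$. Except with exponentially small probability, at least $\lambda n/2$ subjects are treated. Apply Theorem 1(i) to them. The covariate law of the untreated is at most $\lambda^{-2}$ times that of the treated, which gives the upper bound. For the lower bound, fix $G_0$, take $(X,\boldsymbol M)$ uniform and $T$ an independent fair coin, and apply Theorem 1(ii). ◆
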